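\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\fc}{\mathbf{c}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fz}{\mathbf{z}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Cap}{\mathbb{C}_{\rm DKI}}
\renewcommand{\Cap}{\mathbb{C}_{\rm DKI}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\ts}{\tilde\sigma}
\DeclareMathOperator{\tr}{tr}

\title{Deterministic K-Identification with Union Decoders\\
over the Binary Symmetric Channel:\\
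The Rate Loss Within a Factor of Two, and an MRRW-Type Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic K-identification (DKI) over the binary symmetric channel with crossover probability $0<\varepsilon<1/2$, Hamming weight constraint $A$ and $K=2^{\kappa n}$ target messages. As in the model of Dabbabi, Salariseddigh, Deppe and Boche, the decoder of a target set is a union of fixed single-message decoding sets. Let $a=\min\{A,1/2\}$. For every $\kappa>0$ we determine the rate loss $H(a)-\Cap(\kappa)$ within a factor of two and within $\min\{3a,6\varepsilon\}$ bits, with strong converses. The loss is always positive. We obtain the exact leading term of the capacity as $A\to0$ with $\kappa/A$ fixed in the nontrivial range, and of the loss as $\varepsilon\to0$ with $\kappa/H(\varepsilon)$ fixed. For $A\ge1/2$ and $\kappa$ in an explicit interval, $\Cap(\kappa)-\kappa$ lies between the Gilbert--Varshamov bound and the Alrabiah--Guruswami improvement of the MRRW bounds, both evaluated at the same explicit distance. We do not find the exact capacity for all parameters. We show that tightness of our lower bound would imply asymptotic tightness of the Gilbert--Varshamov bound.

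\medskip\noindent
\textbf{Keywords:} Deterministic K-Identification, Binary Symmetric Channel, Johnson Bound, Pretty Good Measurement
\end{abstract}

\section{Introduction}

A receiver in an event-triggered system often needs only one bit about the transmitted message, such as whether it is an alarm that concerns this receiver. Ahlswede and Dueck \cite{AD89} modelled this task as \emph{identification} and showed that a randomized encoder supports doubly exponentially many messages. With a deterministic encoder the number of messages is exponential, but the rate can exceed the transmission capacity. On the binary symmetric channel (BSC) it equals $1$ at every noise level $\varepsilon<1/2$ \cite{J85}. If the codewords have weight at most $nA$, it equals $H(a)$, where $a=\min\{A,1/2\}$ \cite{SPBD22}.

A receiver that watches for many events has to decide whether the message belongs to a target set of size $K$, which the sender does not know. As $K=2^{\kappa n}$ grows, this task moves from identification towards full decoding. We ask how much rate is lost along the way.

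\subsection{Previous Results}

K-identification is due to Ahlswede \cite{A08}. For randomized encoders, on the doubly exponential scale, he showed that $(R,\kappa)$ is achievable whenever $R+2\kappa$ is at most the transmission capacity.

The closest work is that of Dabbabi, Salariseddigh, Deppe and Boche \cite{DSDB23}, with journal version \cite{SDDB24}. They consider deterministic K-identification (DKI) over the BSC, where the decoder of a target set is the union of the decoding sets of its members. The main theorem of \cite{DSDB23} states that the DKI capacity is $H(a)$ when
\begin{equation}\label{eq:old}
0\le\kappa<D\big((1-\beta)\varepsilon+\beta/2\,\big\|\,\varepsilon\big),
\end{equation}
with $\beta>0$ arbitrarily small. Their construction uses a code of relative distance $\beta$ and guarantees the rate $H(a)-H(\beta)$. For small fixed $\kappa$ it therefore gives up a rate of order $\sqrt\kappa\log(1/\kappa)$. Their converse is $R\le H(a)$. We know of no published converse for this model in which the bound on $R$ decreases with $\kappa$. A related trade-off, between rate and error exponents at $K=1$, is studied in \cite{CDBW25,LYYMH26}.

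We also draw on the theory of binary codes. Alrabiah and Guruswami \cite{AG26} recently derived the Elias--Bassalygo bound and the two MRRW bounds \cite{MRRW77} from the pretty good measurement of a classical--quantum channel, and strictly improved the MRRW bounds. See \cite{S26} for later work on the linear programming bound. These results do not apply directly to DKI codes, because the DKI condition tolerates close pairs of codewords.

\subsection{Contributions}

All results concern the union decoders of \cite{DSDB23}. Our converses make no claim about decoders chosen freely for each target set, as in \cite{A08}.

\begin{itemize}
\item[$\diamondsuit$] \textbf{All Target Rates:} For every $0<\varepsilon<1/2$, $A>0$ and $\kappa>0$ we prove
\[
H(a)-L(\kappa)\le\Cap(\kappa)\le H(a)-L(\kappa/2)
\]
for one single-letter concave function $L$. A sharper upper bound leaves a gap of at most $\min\{3a,6\varepsilon\}$ bits (Theorem~\ref{th:main}).

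\item[$\diamondsuit$] \textbf{Capacity Formulas in Two Limits:} The bounds agree to leading order as $A\to0$ with $\kappa$ proportional to $A$, and as $\varepsilon\to0$ with $\kappa$ proportional to $H(\varepsilon)$. In both limits we obtain the trade-off curve explicitly (Theorem~\ref{th:limits}).

\item[$\diamondsuit$] \textbf{Cost of Small Target Rates:} The capacity is below $H(a)$ for every $\kappa>0$, so the formula of \cite{DSDB23} is valid only in the limit $\kappa\to0$. For $A\ge1/2$ the loss has exact order $\kappa\log(1/\kappa)$ (Corollary~\ref{cor:small}).

\item[$\diamondsuit$] \textbf{Link to Binary Codes:} For $A\ge1/2$ and $\kappa$ in an explicit interval, $\Cap(\kappa)-\kappa$ obeys the Gilbert--Varshamov (GV) lower bound and the upper bound of \cite{AG26} at the same distance (Theorem~\ref{th:pg}). Proving our lower bound tight would prove the GV bound tight (Corollary~\ref{cor:gv}).

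\item[$\diamondsuit$] \textbf{Technical Novelty:} We convert a DKI code into a family of large subsets of noise spheres with small pairwise intersections. This step is in the spirit of the link between cover-free families and packings \cite{KS64,EFF85}. We bound such families in two ways. The first is the argument of Johnson, Elias and Bassalygo \cite{J62,B65}, with a centre that may depend on the channel output. The second uses the measurement proposed in \cite{AG26}, with new test operators that control intersections of spheres instead of distances.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:model} defines the model and recalls the bounds for binary codes. Section~\ref{sec:res} states the results and gives the achievability and converse proofs. Section~\ref{sec:sum} lists open problems. The appendices contain the single-letter calculations and a typicality lemma.

\subsection{Notations}

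Logarithms are binary, and $[\![M]\!]=\{1,\dots,M\}$. Bold letters are words of length $n$, and $\dH$ is the Hamming distance. For numbers in $[0,1]$, $H(\cdot)$ and $D(\cdot\|\cdot)$ are the binary entropy and divergence. Information quantities under a joint type $Q$ carry the subscript $Q$.

We use the following facts about types \cite{CK11}. There are polynomially many joint types. Given $\fx$, at most $2^{nH_Q(Y|X)}$ words $\fy$ have joint type $Q$ with $\fx$. Each of them has probability at most $2^{-nH_Q(Y|X)}$ under any memoryless channel with input $\fx$.

A \emph{state} is a positive semidefinite matrix of trace one, and $S(\cdot)$ is its von Neumann entropy. Negative powers of matrices are taken on the support.

\section{System Model and Preliminaries}\label{sec:model}

\subsection{System Model}

The BSC with crossover probability $0<\varepsilon<1/2$ has the law
\[
W^n(\fy|\fx)=\varepsilon^{\dH(\fx,\fy)}(1-\varepsilon)^{n-\dH(\fx,\fy)}.
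\]
Codewords have Hamming weight at most $nA$, where $A>0$, and $a=\min\{A,1/2\}$. In single-letter expressions, $X\sim{\rm Bern}(a)$ and $Z\sim{\rm Bern}(\varepsilon)$ are independent and $Y=X\oplus Z$.

\subsection{DKI Coding for the BSC}

\begin{definition}[DKI Code]
An $(n,M,K,e_1,e_2)$ DKI code, $M\ge2$, consists of codewords $\fc_i$ of weight at most $nA$ and sets $\bT_i\subseteq\{0,1\}^n$, $i\in[\![M]\!]$. For every $\bK\subseteq[\![M]\!]$ of size $\min\{K,M-1\}$, the decoder $\bT_\bK=\bigcup_{j\in\bK}\bT_j$ must satisfy
\[
W^n(\bT_\bK|\fc_i)\ge1-e_1\quad(i\in\bK),\qquad
W^n(\bT_\bK|\fc_i)\le e_2\quad(i\notin\bK).
\]
\end{definition}

For $K<M$ this is the definition of \cite{DSDB23}. The cap $M-1$ only gives a meaning to the case $K\ge M$. From now on $K=\lceil2^{\kappa n}\rceil$.

\begin{definition}[DKI Capacity]
A rate $R>0$ is achievable if, for all $e_1,e_2>0$ and all large $n$, there is an $(n,\lceil2^{nR}\rceil,K,e_1,e_2)$ DKI code. The supremum of the achievable rates is $\Cap(\kappa)$. An upper bound is a \emph{strong converse} if it bounds $\limsup n^{-1}\log M$ for every sequence of codes with fixed $e_1+e_2<1$.
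\end{definition}

\subsection{Rate Bounds for Binary Codes}

Let $M_2(n,d)$ be the largest size of a binary code of length $n$ and minimum distance at least $d$, and put $\alpha(\delta)=\liminf_n n^{-1}\log M_2(n,\lceil\delta n\rceil)$. The GV bound is $\alpha(\delta)\ge1-H(\delta)$ for $0<\delta<1/2$.

For two states $\sigma_0,\sigma_1$ of the same finite dimension, put $\omega=(\sigma_0+\sigma_1)/2$ and
\[
\chi=S(\omega)-\tfrac12S(\sigma_0)-\tfrac12S(\sigma_1),\qquad
p=\tfrac12\tr\big(\sigma_0\,\omega^{-1/2}\sigma_1\,\omega^{-1/2}\big).
\]
These are the Holevo information and the error probability of the pretty good measurement. Define
\[
R_{\rm PG}(\delta)=\inf\{\chi:\ p<\delta\},
\]
where the infimum is over all such pairs. Alrabiah and Guruswami \cite[Theorems 1 and 3]{AG26} show that $R_{\rm PG}$ bounds the rate of binary codes, and they give pairs that bring it strictly below the second MRRW bound on $(0,1/2)$. Pure states already give $R_{\rm PG}(\delta)\le H\big(\frac12-\sqrt{\delta(1-\delta)}\big)$. Our proofs use only the definition of $R_{\rm PG}$.

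\section{DKI Capacity of the BSC}\label{sec:res}

\subsection{Main Results}

For $\kappa\ge0$ define
\begin{align}
L(\kappa)&=\max\big\{H(X'|X,Y):\ P_{X'Y}=P_{XY},\ I(X';Y|X)\le\kappa\big\},\label{eq:L}\\
J(\kappa)&=\sup\big\{H(X|U,Y):\ I(U;Y|X)+I(X;Y|U)\le\kappa\big\}.\label{eq:J}
\end{align}
Here $X'$ is binary, $U$ has an arbitrary finite alphabet, and both may depend on the pair $(X,Y)$. We call $I(U;Y|X)+I(X;Y|U)$ the \emph{cost} of $U$.

\begin{theorem}\label{th:main}
For all $0<\varepsilon<1/2$, $A>0$ and $\kappa>0$,
\begin{equation}\label{eq:main}
H(a)-L(\kappa)\ \le\ \Cap(\kappa)\ \le\ H(a)-J(\kappa)\ \le\ H(a)-L(\kappa/2).
\end{equation}
The upper bounds are strong converses, and
\begin{equation}\label{eq:gap}
L(\kappa)-J(\kappa)\le\min\big\{\tfrac12L(\kappa),\ 3a,\ 6\varepsilon\big\}.
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is proved in Section~\ref{sec:ach}, and the first upper bound is Lemma~\ref{lem:johnson}. The last inequality of \eqref{eq:main} and the first bound of \eqref{eq:gap} follow from Lemma~\ref{lem:basic}(b). The other two bounds of \eqref{eq:gap} follow from Lemma~\ref{lem:closed}, since $2\log e<3$.
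\end{proof}

To state the closed forms, define for $0\le\xi\le1$
\[
F(\xi)=\min\big\{\xi D(q\|\varepsilon)+\xi D(q\|1-\varepsilon)+(1-\xi)D(q'\|1-\varepsilon)\big\},
\]
where the minimum is over $q,q'\in[0,1]$ with $\xi q+(1-\xi)q'=1-\varepsilon$. The function $F$ increases continuously and strictly from $0$ to $D(1-\varepsilon\|\varepsilon)$; see Appendix~\ref{app:closed}. Put
\begin{align*}
\Lambda(\kappa)&=\min\big\{(1-\xi)\,a\log(1/a)+aF(\xi):\ 0\le\xi\le1,\ aF(\xi)\le\kappa\big\},\\
\Psi(\kappa)&=\min\{1,\kappa/H(\varepsilon)\}\cdot H(X|Y).
\end{align*}

\begin{theorem}\label{th:limits}
For all $0<\varepsilon<1/2$, $A>0$ and $\kappa>0$,
\begin{equation}\label{eq:closed}
|\Cap(\kappa)-\Lambda(\kappa)|\le a\log e,\qquad
0\le H(a)-\Psi(\kappa)-\Cap(\kappa)\le6\varepsilon .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] For fixed $\varepsilon$ and $0<\theta\le D(1-\varepsilon\|\varepsilon)$,
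\[
\lim_{A\to0}\frac{\Cap(\theta A)}{H(A)}=1-F^{-1}(\theta).
\]
For larger $\theta$ the limit is $0$.
\item[(b)] For fixed $A>0$ and $\theta>0$,
\[
\lim_{\varepsilon\to0}\frac{H(a)-\Cap(\theta H(\varepsilon))}{H(\varepsilon)}=\min\{1,\theta\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The bounds \eqref{eq:closed} follow from \eqref{eq:main} and Lemma~\ref{lem:closed}. For (a), use $H(A)\sim A\log(1/A)$ and $A=o(H(A))$. For (b), use $\varepsilon=o(H(\varepsilon))$ and $H(X|Y)=H(\varepsilon)+H(a)-H(Y)=H(\varepsilon)-O(\varepsilon)$.
\end{proof}

The next result involves the exponent of the relative overlap of two noise spheres whose centres are $\delta n$ apart:
\[
E(\delta)=H(\varepsilon)-\delta-(1-\delta)H\Big(\frac{\varepsilon-\delta/2}{1-\delta}\Big),\qquad0\le\delta\le2\varepsilon .
\]
It is strictly increasing, with slope $B=D(\frac12\|\varepsilon)$ at $0$ (Lemma~\ref{lem:basic}).

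\begin{theorem}\label{th:pg}
Let $0<\varepsilon<1/2$, $A\ge1/2$, $0<\delta\le2\varepsilon(1-\varepsilon)$ and $\kappa=E(\delta)$. Then
\begin{equation}\label{eq:pg}
1-H(\delta)\ \le\ \Cap(\kappa)-\kappa\ \le\ R_{\rm PG}(\delta),
\end{equation}
and the upper bound is a strong converse. Moreover, $\Cap(\kappa)\ge\alpha(\delta')$ for every $\delta'\in(\delta,1/2)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basic}(c) gives $L(\kappa)=H(\delta)-\kappa$, so the lower bound is that of Theorem~\ref{th:main}. The upper bound is Lemma~\ref{lem:pg}. The last claim is proved at the end of Section~\ref{sec:ach}.
\end{proof}

\begin{corollary}\label{cor:small}
Fix $0<\varepsilon<1/2$ and $A>0$. Then $\Cap(\kappa)<H(a)$ for every $\kappa>0$, and $\Cap(\kappa)\to H(a)$ as $\kappa\to0$. If $A\ge1/2$, then as $\kappa\to0$,
\[
\big(\tfrac12-o(1)\big)\frac\kappa B\log\frac1\kappa\ \le\ 1-\Cap(\kappa)\ \le\ \big(1+o(1)\big)\frac\kappa B\log\frac1\kappa .
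\]
\end{corollary}

\begin{proof}
The first claim holds because $\Psi(\kappa)>0$. For small $\kappa$ write $\kappa=E(\delta)$, so that $\delta\sim\kappa/B$. By Lemma~\ref{lem:basic}(c), $L(\kappa)\le H(\delta)-\kappa\sim(\kappa/B)\log(1/\kappa)$, and the inequality is an equality if $A\ge1/2$. Now apply Theorem~\ref{th:main}.
\end{proof}

\begin{corollary}\label{cor:gv}
Let $A\ge1/2$. Suppose that, along some sequence $\varepsilon\to1/2$, the lower bound in \eqref{eq:main} is tight for all $\kappa>0$. Then $\alpha(\delta)=1-H(\delta)$ for all $0<\delta<1/2$.
\end{corollary}

\begin{proof}
Let $0<\delta<\delta'<1/2$. For $\varepsilon$ close to $1/2$ we have $\delta\le2\varepsilon(1-\varepsilon)$. Theorem~\ref{th:pg} and Lemma~\ref{lem:basic}(c) then give
\[
\alpha(\delta')\le\Cap(E(\delta))=1-H(\delta)+E(\delta)\le1-H(\delta)+1-H(\varepsilon).
\]
Let $\varepsilon\to1/2$ and then $\delta\uparrow\delta'$.
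\end{proof}

\begin{remark}
Take $\varepsilon=0.1$, $A\ge1/2$ and $\kappa=0.003$. Condition \eqref{eq:old} requires $\beta>0.049$. The rate guaranteed by the construction of \cite{DSDB23} is then below $0.72$, while the converse there gives $1$. The outer two bounds of \eqref{eq:main} give $0.964\le\Cap(\kappa)\le0.981$.
\end{remark}

\subsection{Lower Bound (Achievability Proof)}\label{sec:ach}

The proof has two steps.
\begin{itemize}
\item \textbf{Step 1:} We draw a random codebook. From the typical output set of each codeword we remove the outputs that it shares with a close codeword. This is a variant of expurgation by types \cite{CK11}.
\item \textbf{Step 2:} We show that the remaining sets overlap so little that $K$ of them cover almost none of another one.
\end{itemize}

Fix $0<R<H(a)-L(\kappa)$ and $M=\lceil2^{nR}\rceil$. The function $L$ is concave, hence continuous at $\kappa>0$. We can therefore choose $\zeta>0$ with $R+L(\kappa+\zeta)+3\zeta\le H(a)$.

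\subsubsection*{Codebook Construction}

For $\fx$ of weight $\lfloor na\rfloor$, let $\bD(\fx)$ consist of the $\fy$ for which the joint type of $(\fx,\fy)$ is entrywise within $n^{-1/4}$ of $P_{XY}$. By Chebyshev's inequality, $W^n(\bD(\fx)|\fx)\to1$ uniformly in $\fx$.

Call $(\fx,\fx',\fy)$ \emph{close} if $\fy\in\bD(\fx)\cap\bD(\fx')$ and the joint type $Q$ of the triple has $I_Q(X';Y|X)\le\kappa+\zeta$. Every limit point of such types as $n\to\infty$ is feasible for $L(\kappa+\zeta)$. By compactness, for large $n$ every close triple has
\[
H_Q(X'|X,Y)\le L(\kappa+\zeta)+\zeta .
\]

Draw $2M$ words $\fc_i$ independently and uniformly among the words of weight $\lfloor na\rfloor$. Let $\bB_i$ be the set of $\fy$ for which $(\fc_i,\fc_j,\fy)$ is close for some $j\ne i$. Counting the words $\fx'$ for a given pair $(\fc_i,\fy)$, we find for large $n$ that
\[
\mathbb E\,W^n(\bB_i|\fc_i)\le\frac{2M\,(n+1)^8\,2^{n(L(\kappa+\zeta)+\zeta)}}{\binom n{\lfloor na\rfloor}}\le2^{-n\zeta}.
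\]
Hence some realization has $M$ indices with $W^n(\bB_i|\fc_i)\le2\cdot2^{-n\zeta}$. Keep these codewords, together with their sets $\bB_i$.

\subsubsection*{Encoding and Decoding}

Message $i$ is sent as $\fc_i$, and its decoding set is $\bT_i=\bD(\fc_i)\setminus\bB_i$.

\subsubsection*{Error Analysis}

For $i\in\bK$, the type I error probability is at most $W^n(\bT_i^c|\fc_i)$, which tends to $0$ uniformly in $i$. For $i\notin\bK$,
\begin{equation}\label{eq:typeII}
W^n(\bT_\bK|\fc_i)\le W^n(\bT_i^c|\fc_i)+\sum_{j\in\bK}W^n(\bT_i\cap\bT_j|\fc_i).
\end{equation}
If $\fy\in\bT_i\cap\bT_j$, then $(\fc_i,\fc_j,\fy)$ is not close, so its type has $I_Q(X';Y|X)>\kappa+\zeta$. The words $\fy$ that produce a given type $Q$ have total probability at most
\[
2^{nH_Q(Y|X,X')}\,2^{-nH_Q(Y|X)}=2^{-nI_Q(X';Y|X)}.
\]
The sum in \eqref{eq:typeII} is thus at most $K(n+1)^82^{-n(\kappa+\zeta)}$, which tends to $0$. This proves the lower bound in \eqref{eq:main}.

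\subsubsection*{Codebooks with a Given Minimum Distance}

We now prove the last claim of Theorem~\ref{th:pg}. Since $\alpha$ is nonincreasing, we may assume $\delta<\delta'<2\varepsilon$. Take a largest code of distance at least $\delta'n$. After complementing all its words if necessary, at least half of them have weight at most $n/2$, and we keep those. Put
\[
\bT_i=\{\fy:|\dH(\fy,\fc_i)-n\varepsilon|\le n^{3/4}\},
\]
so that $W^n(\bT_i^c|\fc_i)\to0$.

For $\fy\in\bT_i\cap\bT_j$, let $Q_{VZ}$ be the joint type of $(\fc_i\oplus\fc_j,\ \fc_i\oplus\fy)$. Then $Q(V=1)\ge\delta'$, and the laws of $Z$ and $Z\oplus V$ under $Q$ are within $o(1)$ of ${\rm Bern}(\varepsilon)$. Lemma~\ref{lem:basic}(a) and compactness give $I_Q(V;Z)\ge E(\delta')-o(1)$. Each such type has probability at most $2^{-nI_Q(V;Z)}$. As $E(\delta')>\kappa$, the right side of \eqref{eq:typeII} tends to $0$, and so $\Cap(\kappa)\ge\alpha(\delta')$.

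\subsection{Upper Bound (Converse Proof)}\label{sec:conv}

Throughout this subsection we consider a sequence of DKI codes with $\gamma=1-e_1-e_2>0$ fixed. Both converses start from the following lemma.

\begin{lemma}\label{lem:core}
There are sets $\bG_i\subseteq\bT_i$ such that, for all $i\ne j$,
\begin{equation}\label{eq:core}
W^n(\bG_i|\fc_i)\ge\gamma,\qquad W^n(\bG_i\cap\bG_j|\fc_i)\le1/K .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and measure all sets by $W^n(\cdot|\fc_i)$. Choose $\min\{K,M-1\}$ distinct indices other than $i$ one at a time, each time taking a set $\bT_j$ that adds the most mass to the union. Let $\bK$ be the set of chosen indices, and put $\bG_i=\bT_i\setminus\bT_\bK$.

The set $\bT_i\cup\bT_\bK$ contains the decoder of a target set that includes $i$, so its mass is at least $1-e_1$. The mass of $\bT_\bK$ is at most $e_2$. This gives the first inequality.

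If $j\in\bK$, then $\bG_i\cap\bT_j$ is empty. If $j\notin\bK\cup\{i\}$, then $|\bK|=K$, and $j$ was available at all $K$ steps. Each step therefore added at least the mass of $\bT_j\setminus\bT_\bK$, so this mass is at most $1/K$. Since $\bG_i\cap\bG_j\subseteq\bT_j\setminus\bT_\bK$, the second inequality follows.
\end{proof}

Property \eqref{eq:core} is preserved when we discard indices, and when we translate all $\fc_i$ and $\bG_i$ by one common word. Below we keep a fraction $2^{-o(n)}$ of the indices and continue to write $M$ for their number.

\subsubsection*{A Johnson-Type Bound}

\begin{lemma}\label{lem:johnson}
For all $A>0$ and $\kappa>0$, $\limsup n^{-1}\log M\le H(a)-J(\kappa)$.
\end{lemma}

\begin{proof}
Fix $U$ of cost $\kappa'<\kappa$. We show that
\[
\limsup n^{-1}\log M\le I(X;U,Y)=H(a)-H(X|U,Y).
\]
This suffices, because the concave function $J$ is continuous at $\kappa$.

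\emph{Step 1: Normalizing the weights.} Keep at least $M/(n+1)$ codewords of a common weight $w$. There is $b\in[0,1/2]$ with $\frac wn(1-b)+(1-\frac wn)b=a$. For $A<1/2$ this holds because $w/n\le a$, and for $A\ge1/2$ we take $b=1/2$. After translation by an i.i.d.\ ${\rm Bern}(b)$ word, each weight has mean $na$ and variance at most $n/4$. Hence some translation leaves at least $3/4$ of the codewords with weight within $\sqrt n$ of $na$. Keep those.

\emph{Step 2: Fixing a type.} Choose $i$ uniformly, send $\fc_i$ to obtain $\fy$, and generate $\fu$ from $(\fc_i,\fy)$ through the memoryless channel $P_{U|XY}$. The joint type of $(\fc_i,\fu,\fy)$ converges in probability to $P_{XUY}$, and $\fy\in\bG_i$ with probability at least $\gamma$. So there are types $Q=Q_n\to P_{XUY}$ such that
\[
\Omega=\{(i,\fu,\fy):\ \fy\in\bG_i,\ (\fc_i,\fu,\fy)\text{ has type }Q\}
\]
has probability at least $2^{-o(n)}$. Each element has probability at most $M^{-1}2^{-nH_Q(U,Y|X)}$. Therefore
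\begin{equation}\label{eq:omegalow}
|\Omega|\ge M\,2^{n(H(U,Y|X)-o(1))}.
\end{equation}

\emph{Step 3: Counting for fixed $\fu$.} Let $\bS_i=\{\fy:(i,\fu,\fy)\in\Omega\}$. Let $N_\fu$ be the number of nonempty sets $\bS_i$, and let $m_\fu=\sum_i|\bS_i|$. All $\bS_i$ lie in one set of size at most $b_1=2^{nH_Q(Y|U)}$. Every $\fy\in\bS_i$ has $W^n(\fy|\fc_i)=2^{-n(H(Y|X)+o(1))}$, so \eqref{eq:core} gives
\[
|\bS_i\cap\bS_j|\le b_2=2^{n(H(Y|X)-\kappa+o(1))}\qquad(i\ne j).
\]
By the Cauchy--Schwarz inequality,
\[
\frac{m_\fu^2}{b_1}\le\sum_{i,j}|\bS_i\cap\bS_j|\le m_\fu+N_\fu^2\,b_2,
\qquad\text{hence}\qquad m_\fu\le b_1+N_\fu\sqrt{b_1b_2}.
\]

\emph{Step 4: Summing over $\fu$.} At most $2^{nH_Q(U)}$ words $\fu$ occur in $\Omega$, and $\sum_\fu N_\fu\le M2^{nH_Q(U|X)}$. Thus
\begin{equation}\label{eq:omegaup}
|\Omega|\le2^{n(H(U,Y)+o(1))}+M\,2^{n\left(H(U|X)+\frac12[H(Y|U)+H(Y|X)-\kappa]+o(1)\right)}.
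\end{equation}
The cost of $U$ can be written as $\kappa'=H(Y|U)+H(Y|X)-2H(Y|X,U)$. So the second exponent in \eqref{eq:omegaup} is $H(U,Y|X)-(\kappa-\kappa')/2+o(1)$, and the second term is negligible compared with \eqref{eq:omegalow}. It follows that
\[
n^{-1}\log M\le H(U,Y)-H(U,Y|X)+o(1)=I(X;U,Y)+o(1).\qedhere
\]
\end{proof}

\subsubsection*{An MRRW-Type Bound}

For a Hermitian matrix $O$ and a positive semidefinite matrix $\tau$, put
\[
\varphi(O,\tau)=\tr\big(O\tau^{1/2}O\tau^{1/2}\big)=\big\|\tau^{1/4}O\tau^{1/4}\big\|_2^2 .
\]
By the theorem of Wigner and Yanase \cite{WY63} (see also \cite{L73}), $\varphi(O,\tau)$ is concave in $\tau$. It is homogeneous of degree one in $\tau$. It is also nondecreasing in $\tau$, because the square root is operator monotone.

\begin{lemma}\label{lem:pg}
If $0<\delta\le2\varepsilon(1-\varepsilon)$ and $\kappa=E(\delta)$, then $\limsup n^{-1}\log M\le R_{\rm PG}(\delta)+\kappa$.
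\end{lemma}

\begin{proof}
Fix states $\sigma_0,\sigma_1$ with $p<\delta$, a number $\delta'\in(p,\delta)$, and $\eta>0$. Passing to the direct sums $\frac12(\sigma_0\oplus\sigma_1)$ and $\frac12(\sigma_1\oplus\sigma_0)$ changes neither $p$ nor $\chi$, as noted in \cite{AG26}. We may therefore assume that $\sigma_1=\Gamma\sigma_0\Gamma$ for a unitary $\Gamma$ with $\Gamma^2=I$. Then $\Gamma$ commutes with $\omega$, and we restrict all matrices to the support of $\omega$.

Write $\Gamma^\fx=\bigotimes_t\Gamma^{x_t}$ and $\sigma_\fx=\bigotimes_t\sigma_{x_t}$. For large $n$, Lemma~\ref{lem:typ} provides states $\ts_\fx$ and a matrix $\Theta$ such that:
\begin{enumerate}
\item[(P1)] $\ts_\fx=\Gamma^\fx\ts_{\mathbf 0}\Gamma^\fx$, and $\ts_{\mathbf 0}$ is invariant under permutations of the $n$ factors;
\item[(P2)] $\|\ts_\fx-\sigma_\fx\|_1\to0$ uniformly in $\fx$;
\item[(P3)] $2^{-n}\sum_\fx\ts_\fx\le(1+o(1))\,\omega^{\otimes n}$;
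\item[(P4)] $\ts_\fx\le\Theta$ for all $\fx$, and $\tr\Theta\le2^{n(\chi+3\eta)}$.
\end{enumerate}

\emph{Step 1: Reduction to one sphere.} For large $n$, each $i$ has a radius $r$ with $|r-n\varepsilon|\le n^{3/4}$ such that
\[
\bS_i=\{\fy\in\bG_i:\dH(\fy,\fc_i)=r\}
\]
has $W^n(\bS_i|\fc_i)\ge\gamma_n$, where $\gamma_n=\gamma/(2n+2)$. Keep at least $M/(2n+2)$ indices with a common $r$ and a common parity of the weight of $\fc_i$. After a translation, all $\fc_i$ lie in the group $\cE$ of even-weight words. Put $s=\binom nr$. All points of a sphere have the same probability $\varepsilon^r(1-\varepsilon)^{n-r}$, which is at most $1/s$ and at least $2^{-o(n)}/s$. With \eqref{eq:core} this gives
\begin{equation}\label{eq:sphere}
\gamma_ns\le|\bS_i|\le s,\qquad|\bS_i\cap\bS_j|\le s\,2^{-n(\kappa-o(1))}\quad(i\ne j).
\end{equation}

\emph{Step 2: The measurement kernel.} For any list of words $\fx_1,\dots,\fx_N$, define
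\[
\tau=\frac1N\sum_i\ts_{\fx_i},\qquad
T_i=\frac1N\,\tau^{-1/4}\ts_{\fx_i}\tau^{-1/4},\qquad
\pi(i,j)=\tr(T_iT_j).
\]
The $T_i$ are positive semidefinite and sum to $\tau^{1/2}$. Hence $\pi$ is a probability distribution on pairs. It is the joint law of the input and the outcome of the pretty good measurement. By (P4),
\begin{equation}\label{eq:diag}
\sum_i\pi(i,i)\le\frac1{N^2}\sum_i\tr\big(\Theta\,\tau^{-1/2}\ts_{\fx_i}\tau^{-1/2}\big)\le\frac{\tr\Theta}N .
\end{equation}
Let $f$ be real and $O$ Hermitian. The Cauchy--Schwarz inequality for the matrices $\sum_if(i)T_i$ and $\tau^{1/4}O\tau^{1/4}$ gives
\begin{equation}\label{eq:cs}
\Big(\frac1N\sum_if(i)\tr(\ts_{\fx_i}O)\Big)^2\le\varphi(O,\tau)\sum_{i,j}\pi(i,j)f(i)f(j).
\end{equation}
We write $\tau,\pi$ for the list of codewords, and $\tau_\cE,\pi_\cE$ for the list of all words of $\cE$.

\emph{Step 3: The kernel of $\cE$ connects nearby words.} By (P1), $\tau_\cE$ commutes with $\Gamma^\fv$ for $\fv\in\cE$ and with permutations of the factors. Hence
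\[
\pi_\cE(\fx,\fx')=\nu(\fx\oplus\fx')/|\cE|
\]
for a permutation-invariant probability distribution $\nu$ on $\cE$.

Let $\Delta=(\sigma_0-\sigma_1)/2$ and $h=\omega^{-1/2}\Delta\,\omega^{-1/2}$. Substituting $\sigma_0=\omega+\Delta$ and $\sigma_1=\omega-\Delta$, we get
\[
\tr(\sigma_0h)=-\tr(\sigma_1h)=\varphi(h,\omega)=\tr(\Delta h)=1-2p>0.
\]
Apply \eqref{eq:cs} to $\cE$ with $f(\fx)=(-1)^{x_1}$ and $O=h\otimes I\otimes\dots\otimes I$. By (P2), the left side tends to $(1-2p)^2$. The double sum equals $1-2\nu(v_1=1)$.

The average of $\ts_\fx$ over the odd-weight words is the conjugate of $\tau_\cE$ by $\Gamma$ acting on the last factor. This unitary commutes with $O$, so the two averages have the same value of $\varphi(O,\cdot)$. Concavity and (P3) now give
\[
\varphi(O,\tau_\cE)\le\varphi\Big(O,\,2^{-n}\sum_\fx\ts_\fx\Big)\le(1+o(1))(1-2p).
\]
Hence $\nu(v_1=1)\le p+o(1)$, and the mean weight under $\nu$ is at most $n(p+o(1))$. By Markov's inequality, the words of weight at most $n\delta'$ have $\nu$-probability at least $1-p/\delta'-o(1)$.

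Let $\fz$ have weight $r$, and let $k$ be the probability that $\fz\oplus\fv$ has weight $r$ when $\fv\sim\nu$. By permutation invariance, $k$ does not depend on $\fz$. Given that $\fv$ has weight $2m\le n\delta'$, this probability is
\[
\binom{2m}m\binom{n-2m}{r-m}\Big/\binom nr=2^{-n(E(2m/n)+o(1))}.
\]
The estimate is uniform in $m$, since $\delta'<2\varepsilon$. As $E$ is increasing,
\begin{equation}\label{eq:k}
k\ge2^{-n(E(\delta')+o(1))}.
\end{equation}

\emph{Step 4: Test operators.} For $\fy\in\{0,1\}^n$, let $\cE_\fy=\{\fx\in\cE:\dH(\fx,\fy)=r\}$ and
\[
O_\fy=\frac1{|\cE|}\sum_{\fx\in\cE_\fy}\tau_\cE^{-1/2}\,\ts_\fx\,\tau_\cE^{-1/2}.
\]
For $\fx\in\cE_\fy$ we have
\begin{equation}\label{eq:flat}
\tr(\ts_\fx O_\fy)=\sum_{\fx'\in\cE_\fy}\nu(\fx\oplus\fx')=k .
\end{equation}
Each $\fx\in\cE$ lies in $\cE_\fy$ for exactly $s$ words $\fy$. Therefore
\[
\sum_\fy\varphi(O_\fy,\tau_\cE)=\sum_\fy\ \sum_{\fx,\fx'\in\cE_\fy}\pi_\cE(\fx,\fx')=sk .
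\]
For $\fv\in\cE$ we have $\Gamma^\fv O_\fy\Gamma^\fv=O_{\fy\oplus\fv}$. The concave function $\sum_\fy\varphi(O_\fy,\cdot)$ thus takes the same value at all the matrices $\Gamma^\fv\tau\Gamma^\fv$, $\fv\in\cE$. These matrices average to $\tau_\cE$, because all codewords lie in $\cE$. So for our code,
\begin{equation}\label{eq:norm}
\sum_\fy\varphi(O_\fy,\tau)\le sk .
\end{equation}

\emph{Step 5: Conclusion.} For each $\fy$, apply \eqref{eq:cs} to the code, with $O=O_\fy$ and with $f(i)$ the indicator of $\fy\in\bS_i$. Take square roots, sum over $\fy$, and apply the Cauchy--Schwarz inequality again. By \eqref{eq:sphere} and \eqref{eq:flat},
\[
\gamma_nsk\le\frac kM\sum_i|\bS_i|
\le\Big(\sum_\fy\varphi(O_\fy,\tau)\Big)^{1/2}\Big(\sum_{i,j}\pi(i,j)\,|\bS_i\cap\bS_j|\Big)^{1/2}.
\]
Use \eqref{eq:norm} for the first factor. In the second factor, use \eqref{eq:diag} for $i=j$ and \eqref{eq:sphere} for $i\ne j$. This yields
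\[
\gamma_n^2\,k\le\frac{\tr\Theta}M+2^{-n(\kappa-o(1))}.
\]
Since $E(\delta')<\kappa$, the bound \eqref{eq:k} shows that the last term is negligible compared with the left side. Hence
\[
n^{-1}\log M\le\chi+3\eta+E(\delta')+o(1)\le\chi+3\eta+\kappa+o(1).
\]
Let $\eta\to0$ and take the infimum over the pairs of states.
\end{proof}

\section{Summary and Future Directions}\label{sec:sum}

For DKI with union decoders over the BSC, we determined the rate loss caused by $2^{\kappa n}$ target messages within a factor of two and within $\min\{3a,6\varepsilon\}$ bits. The bounds give the trade-off exactly to leading order for sparse codewords and for low noise. For $A\ge1/2$ and $0<\kappa\le E(2\varepsilon(1-\varepsilon))$, they connect the DKI capacity to the rate--distance problem for binary codes. The following questions remain open.

\begin{itemize}
\item \textbf{Exact Capacity:} Our bounds do not meet in general. By Corollary~\ref{cor:gv}, a converse that matches the lower bound everywhere would settle the asymptotic GV problem.
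\item \textbf{Constant-Weight Version:} Lemma~\ref{lem:pg} makes no use of the weight constraint. A version adapted to a fixed weight could improve on Lemma~\ref{lem:johnson} for $A<1/2$.
\item \textbf{Explicit Codes:} The codes that attain $H(a)-L(\kappa)$ are random. We do not know an efficient construction of this rate.
\end{itemize}

\appendix

\section{Properties of the Single-Letter Functions}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $V$ is binary and both $Z$ and $Z\oplus V$ are ${\rm Bern}(\varepsilon)$, then $\delta=\Pr(V=1)\le2\varepsilon$ and $I(V;Z)=E(\delta)$. The function $E$ is convex and strictly increasing, and $E(\delta)=B\delta+O(\delta^2)$.
\item[(b)] The functions $L$ and $J$ are concave, and $J(\kappa)\ge L(\kappa/2)\ge L(\kappa)/2$.
\item[(c)] Let $0<\delta\le2\varepsilon(1-\varepsilon)$. Then $E(\delta)\le1-H(\varepsilon)$. Also $L(E(\delta))\le H(\delta)-E(\delta)$, with equality if $a=1/2$.
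\end{enumerate}
\end{lemma}

\begin{proof}
(a) The hypothesis says that $\Pr(V=1,Z=0)=\Pr(V=1,Z=1)=\delta/2$. Such a law exists exactly when $\delta\le2\varepsilon$, and then
\[
I(V;Z)=E(\delta)=\delta B+(1-\delta)\,D\Big(\frac{\varepsilon-\delta/2}{1-\delta}\,\Big\|\,\varepsilon\Big).
\]
This gives the expansion at $0$. The channel from $Z$ to $V$ is affine in $\delta$, so $E$ is convex. Its slope at $0$ is $B>0$, so it is strictly increasing.

(b) As functions of the channel $P_{X'|XY}$, the objective in \eqref{eq:L} is concave, $I(X';Y|X)$ is convex, and the marginal constraint is linear. Hence $L$ is concave, and $L(\kappa/2)\ge L(\kappa)/2$ because $L(0)\ge0$.

For $J$, choose between two auxiliary variables with an independent coin and include the coin in $U$. This averages both the cost and the objective, so $J$ is concave.

If $P_{X'Y}=P_{XY}$, then $I(X;Y|X')=I(X';Y|X)$ and $H(X|X',Y)=H(X'|X,Y)$. Taking $U=X'$ gives $J(\kappa)\ge L(\kappa/2)$.

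(c) For the law in (a), $H(\delta)-E(\delta)=H(V|Z)=H(Z\oplus V|Z)$. This function of $\delta$ is concave and at most $H(\varepsilon)$. It equals $H(\varepsilon)$ at $\delta_0=2\varepsilon(1-\varepsilon)$, where $Z\oplus V$ is independent of $Z$. It is therefore nondecreasing on $[0,\delta_0]$. Also $E(\delta)\le E(\delta_0)=H(\delta_0)-H(\varepsilon)\le1-H(\varepsilon)$.

Let $P_{X'Y}=P_{XY}$ and $V=X\oplus X'$. Then $Z\oplus V=X'\oplus Y$ is ${\rm Bern}(\varepsilon)$. Since $X$ and $Z$ are independent,
\begin{equation}\label{eq:IV}
I(X';Y|X)=I(V,X;Z)\ge I(V;Z)=E(\Pr(V=1)).
\end{equation}
If $X'$ is feasible for $L(E(\delta))$, this forces $\Pr(V=1)\le\delta$. Hence $H(X'|X,Y)\le H(V|Z)\le H(\delta)-E(\delta)$.

If $a=1/2$, take $(V,Z)$ as in (a), independent of $X$, and put $X'=X\oplus V$. Then $X'$ is uniform and independent of $Z\oplus V$. So it is feasible and attains equality.
\end{proof}

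\section{Closed-Form Estimates}\label{app:closed}

The objective defining $F$ is jointly convex and continuous in $(\xi,\xi q)$ on a compact convex set. Hence $F$ is convex and lower semicontinuous on $[0,1]$, and therefore continuous. We have $F(0)=0$ and $F(1)=D(1-\varepsilon\|\varepsilon)$. Since $D(q\|\varepsilon)+D(q\|1-\varepsilon)\ge2B$, we also have $F(\xi)\ge2B\xi$. So $F$ is strictly increasing.

\begin{lemma}\label{lem:closed}
For all $0<\varepsilon<1/2$, $0<a\le1/2$ and $\kappa>0$,
\begin{align}
H(a)-L(\kappa)&\ge\Lambda(\kappa)-a\log e,& H(a)-J(\kappa)&\le\Lambda(\kappa)+a\log e,\label{eq:sparse}\\
J(\kappa)&\ge\Psi(\kappa),& L(\kappa)&\le\Psi(\kappa)+6\varepsilon.\label{eq:lownoise}
\end{align}
\end{lemma}

\begin{proof}
We use $u\log(1/u)\le H(u)\le u\log(e/u)\le\log e$ for $u\in[0,1]$. We also use $H(a)\ge a\log(1/a)+a$, which holds for $a\le1/2$ by concavity of $(1-a)\log\frac1{1-a}$.

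\emph{First bound of \eqref{eq:sparse}.} Let $X'$ be feasible for $L(\kappa)$, and put
\[
\xi=\Pr(X'=0|X=1),\quad q=\Pr(Y=1|X=1,X'=0),\quad q'=\Pr(Y=1|X=X'=1).
\]
Then $\xi q+(1-\xi)q'=1-\varepsilon$. The marginal constraint gives, for both values of $y$,
\[
\Pr(X=0,X'=1,Y=y)=\Pr(X=1,X'=0,Y=y).
\]
Write $I(X';Y|X)$ as the average of $D(P_{Y|X,X'}\|P_{Y|X})$, and drop the term $X=X'=0$. This gives $\kappa\ge I(X';Y|X)\ge aF(\xi)$. Moreover,
\[
H(X'|X)=aH(\xi)+(1-a)H\Big(\frac{\xi a}{1-a}\Big)\le a+\xi a\log\frac1a+a\log e .
\]
Therefore
\[
H(a)-H(X'|X,Y)=H(a)-H(X'|X)+I(X';Y|X)\ge(1-\xi)a\log\frac1a+aF(\xi)-a\log e,
\]
and the right side is at least $\Lambda(\kappa)-a\log e$.

\emph{Second bound of \eqref{eq:sparse}.} Let $\xi$ attain $\Lambda(\kappa)$, and let $q,q'$ attain $F(\xi)$. If $X=0$, put $U=0$. Given $X=1$, let $U=0$ and $Y\sim{\rm Bern}(q)$ with probability $\xi$, and let $U=1$ and $Y\sim{\rm Bern}(q')$ otherwise. This is consistent with $P_{XY}$. We have
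\[
I(U;Y|X)=a\xi D(q\|1-\varepsilon)+a(1-\xi)D(q'\|1-\varepsilon),\qquad
I(X;Y|U)\le a\xi D(q\|\varepsilon).
\]
For the inequality, note that $X$ is constant on $\{U=1\}$, and use ${\rm Bern}(\varepsilon)$ as the reference output law on $\{U=0\}$. The cost of $U$ is thus at most $aF(\xi)\le\kappa$. Hence
\[
H(a)-J(\kappa)\le I(X;U)+I(X;Y|U)\le H\big((1-\xi)a\big)+aF(\xi)\le\Lambda(\kappa)+a\log e .
\]

\emph{First bound of \eqref{eq:lownoise}.} The choice $U=X$ has cost $0$ and objective $0$. The choice $U=Y$ has cost $H(\varepsilon)$ and objective $H(X|Y)$. Now use that $J$ is concave and nondecreasing.

\emph{Second bound of \eqref{eq:lownoise}.} Let $X'$ be feasible for $L(\kappa)$. Put $Z'=X'\oplus Y$ and $\xi=\Pr(Z'=0|Z=1)$. Then $(Z',Y)$ has the law of $(Z,Y)$, and $\Pr(X\ne X')=2\xi\varepsilon$. By \eqref{eq:IV} and concavity of $H$,
\[
\kappa\ge E(2\xi\varepsilon)\ge H(\varepsilon)-2\xi\varepsilon-H\big((1-\xi)\varepsilon\big).
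\]
Since $H((1-\xi)\varepsilon)\le(1-\xi)H(\varepsilon)+(1-\xi)\varepsilon\log\frac e{1-\xi}$, we obtain
\begin{equation}\label{eq:xi}
\xi H(\varepsilon)\le\kappa+\varepsilon\Big[2\xi+(1-\xi)\log\frac e{1-\xi}\Big].
\end{equation}

Next, let $N=(1-Z)Z'$, so that $Z'=ZZ'+N$. Then
\begin{equation}\label{eq:split}
H(X'|X,Y)=H(Z'|Z,Y)\le\varepsilon H(\xi)+H(N|Y).
\end{equation}
Put
\[
d_y=\Pr(N=1,Y=y),\qquad m_y=\Pr(Z=1,Y=y),\qquad\ell_y=\log\frac{\Pr(Y=y)}{m_y}.
\]
We have $d_y\le m_y$, $d_0+d_1=\xi\varepsilon$, $m_0=a\varepsilon$ and $m_1=(1-a)\varepsilon$. By the log-sum inequality,
\[
H(N|Y)\le\sum_yd_y\ell_y+\sum_yd_y\log\frac{e\,m_y}{d_y}\le\sum_yd_y\ell_y+\xi\varepsilon\log\frac e\xi .
\]
Also $\sum_ym_y\ell_y\le H(Z|Y)=H(X|Y)$. From $a\le\Pr(Y=1)\le1/2$ we get $0\le\ell_0-\ell_1\le2\log(1/a)$. Hence
\[
\sum_yd_y\ell_y=\xi\sum_ym_y\ell_y+(d_0-\xi m_0)(\ell_0-\ell_1)\le\xi H(X|Y)+2a\varepsilon\log\frac1a .
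\]
Insert these bounds into \eqref{eq:split}, and use \eqref{eq:xi} together with $H(X|Y)\le H(\varepsilon)$. The result is
\[
H(X'|X,Y)\le\frac{\kappa\,H(X|Y)}{H(\varepsilon)}+\varepsilon\Big[2\xi+2H(\xi)+\log e+2a\log\frac1a\Big].
\]
The bracket is at most $2\log3+\log e+\frac2e\log e<6$. Finally, $H(X'|X,Y)\le H(X'|Y)=H(X|Y)$, which covers the case $\kappa>H(\varepsilon)$.
\end{proof}

\section{Typical States}

The following is the standard truncation from the strong converse for classical--quantum channels \cite{W99}, arranged so that it preserves the symmetries.

\begin{lemma}\label{lem:typ}
Let $\sigma_1=\Gamma\sigma_0\Gamma$ for a unitary $\Gamma$ with $\Gamma^2=I$, and let $\eta>0$. For large $n$ there are states $\ts_\fx$ and a matrix $\Theta$ that satisfy {\rm(P1)--(P4)}.
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projector of $\omega^{\otimes n}$ for the eigenvalues at least $2^{-n(S(\omega)+\eta)}$. Then $\tr\Pi\le2^{n(S(\omega)+\eta)}$. Let $\Pi_0$ be the spectral projector of $\sigma_{\mathbf 0}=\sigma_0^{\otimes n}$ for the eigenvalues at most $2^{-n(S(\sigma_0)-\eta)}$. By the weak law of large numbers, $\tr(\Pi\,\omega^{\otimes n})\to1$ and $\tr(\Pi_0\sigma_{\mathbf 0})\to1$.

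The projector $\Pi$ commutes with every $\Gamma^\fx$. So $\tr(\Pi\sigma_\fx)$ does not depend on $\fx$, and it equals its average $\tr(\Pi\,\omega^{\otimes n})$. Define
\[
\ts_{\mathbf 0}=c_n^{-1}\,\Pi\,\Pi_0\sigma_{\mathbf 0}\Pi_0\,\Pi,\qquad
\ts_\fx=\Gamma^\fx\ts_{\mathbf 0}\Gamma^\fx,\qquad
\Theta=c_n^{-1}\,2^{-n(S(\sigma_0)-\eta)}\,\Pi,
\]
where $c_n$ normalizes the trace of $\ts_{\mathbf 0}$. Property (P1) holds by construction.

The gentle measurement lemma \cite{W99} states that $\|P\rho P-\rho\|_1\le\sqrt{8(1-\tr P\rho)}$ for a state $\rho$ and a projector $P$. Therefore
\[
\|c_n\ts_{\mathbf 0}-\sigma_{\mathbf 0}\|_1
\le\|\Pi_0\sigma_{\mathbf 0}\Pi_0-\sigma_{\mathbf 0}\|_1+\|\Pi\sigma_{\mathbf 0}\Pi-\sigma_{\mathbf 0}\|_1\to0 .
\]
This gives $c_n\to1$ and (P2).

Since $\Pi_0\sigma_{\mathbf 0}\Pi_0\le\sigma_{\mathbf 0}$, we have $c_n\ts_\fx\le\Pi\sigma_\fx\Pi$. Averaging over $\fx$ and using $\Pi\,\omega^{\otimes n}\Pi\le\omega^{\otimes n}$ gives (P3). Finally, $\Pi_0\sigma_{\mathbf 0}\Pi_0\le2^{-n(S(\sigma_0)-\eta)}I$ and $\chi=S(\omega)-S(\sigma_0)$, which gives (P4).
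\end{proof}

\end{document}
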